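# PAIRS: Decoupling a Projected Hessian with the Fewest Hessian-Vector Products

Claude

*Autonomous unpublished manuscript*

## Abstract

The SPAN method of Huang et al. keeps a Hessian $H$ on an $l$-dimensional subspace, replaces it by a scalar on the orthogonal complement, and discards the block that couples the two. We ask how many Hessian-vector products are needed to find a subspace for which discarding this block changes $H$ by a factor of at most $1\pm\epsilon$. With no assumption on the spectrum, the answer in dimension $d\ge C(l/\epsilon)^2$ is
$$\Theta\Big(l+\sqrt{(l+\log d)/\epsilon}\Big).$$
The power iteration inside SPAN needs $\Theta(l\log d/\epsilon)$ products. Our upper bound is attained by PAIRS, a method that post-processes single-vector Lanczos. Our lower bound holds for all adaptive randomized algorithms. For $l=1$, it follows that an eigenpair with relative residual $\epsilon$ costs $\Theta(\sqrt{\log d/\epsilon})$ products, a factor $\sqrt{\log d}$ less than approximating the leading one.

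## 1 Introduction

Approximate Newton methods minimize a smooth, strongly convex function $F$ on $\mathbb R^d$ by the update
$$x_{t+1}=x_t-\eta_t\hat H^{-1}\nabla F(x_t),$$
where $\hat H$ is a cheap substitute for a full or sub-sampled Hessian $H\succ0$. SPAN [1] draws a standard Gaussian matrix $\Omega\in\mathbb R^{d\times l}$, lets $P$ project onto $\mathcal U=\operatorname{range}(H^p\Omega)$ for an odd power $p$, and sets
$$\hat H=PHP+\lambda(I-P).$$

This formula makes two approximations. It replaces $H$ by the block-diagonal matrix $H_P=PHP+(I-P)H(I-P)$, and then replaces the second block by a scalar. The error of the first step is the *coupling*
$$\gamma(\mathcal U)=\sup_{u\in\mathcal U,\ v\perp\mathcal U}\frac{|u^THv|}{\|u\|_H\|v\|_H},\qquad \|u\|_H^2=u^THu.$$
It is the least number $\gamma$ for which
$$(1-\gamma)H_P\preceq H\preceq(1+\gamma)H_P.\tag{1}$$

The discarded block can matter. Take $F(x)=\frac12x^THx$ with $H=\operatorname{diag}(49,1)$, let $\mathcal U=\operatorname{span}\{(1,1)\}$, and let $\lambda=25/2$, half the Ritz value. At $x=(1,7)$ we get $x^T\hat H^{-1}Hx=-28/25$, so every positive step size increases the distance to the minimizer.

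The convergence proof in [1] controls this block through a chain of inequalities that includes $\sigma_d\ge\sqrt{1.296}\,\sigma_{m+1}$, where $\sigma_1\ge\dots\ge\sigma_d$ are the eigenvalues of $H$. No positive definite matrix satisfies this, so the size of the block is left open there.

Our goal is to determine what it costs to make the coupling small, both for SPAN and for the best possible algorithm. The contributions are the following.

- We show that SPAN's subspace has worst-case coupling $\Theta(\min\{1,\log d/p\})$, with no dependence on gaps or on the condition number.
- We propose PAIRS (Pair-And-Isolate Ritz Selection), which reaches coupling $\epsilon$ with $O(l+\sqrt{(l+\log d)/\epsilon})$ products.
- We prove a matching lower bound for all adaptive randomized algorithms. The same bounds determine the randomized complexity of finding an eigenpair, or a subspace, with small relative or absolute residual.

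## 2 Related Work

**Low-Rank Hessian Approximations.** NewSamp [2] uses exact eigenvectors, so its coupling is zero. SPAN replaces them by the randomized range finder of [3]. Gonen, Orabona and Shalev-Shwartz [4] analyze a preconditioner of the same shape up to constant factors. Diakonikolas, Tzamos and Kane [5] use power iteration to compute a full eigendecomposition with multiplicative error $1\pm\epsilon$ in $\operatorname{poly}(d/\epsilon)$ operations.

**Dominant Subspaces.** Randomized Lanczos approximates the largest eigenvalue with $O(\log d/\sqrt\epsilon)$ products [6]. Block Krylov iteration finds a near-optimal rank-$l$ approximation with $O(l\log d/\sqrt\epsilon)$ products [7], and single-vector versions are analyzed in [8]. The full factor $\log d$ is necessary already at rank one [9, 10]; see [11] for general rank. These results require the output to capture the top of the spectrum. We require it to be nearly invariant.

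**Small Residuals.** The closest work is by Kuczyński [12], whose Krylov method finds a unit vector with $\|Hv-\theta v\|\le\epsilon\|H\|$ in $O(1/\epsilon)$ products. This is optimal for deterministic algorithms in high dimension [12, 13]. To our knowledge, the randomized complexity had not been determined, even for one vector. Cancelling the residuals of two neighbouring Ritz vectors is a classical way to obtain such a $1/\epsilon$ bound. Our treatment of isolated Ritz values refines the polynomial construction of Saad [14]. It can be read as a non-asymptotic form of the principle that Lanczos converges where the spectrum is sparse [15].

**Lower-Bound Techniques.** The reduction from adaptive algorithms to block Krylov spaces is due to Chewi et al. [16]. Later matrix-vector lower bounds include [10, 17, 18], and [18] encodes weights as eigenvalue multiplicities, as we do. We additionally track the dimension of a shift-invariant polynomial space containing all queries. A standard trace identity for such spaces then yields the dependence on $l$.

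## 3 The Proposed PAIRS Method

Table 1 lists the notation.

| Symbol | Description |
|---|---|
| $\gamma(\mathcal U)$ | Coupling of a subspace |
| $\rho(\mathcal V)$ | Relative residual, $\sup_{v\in\mathcal V}\operatorname{dist}(Hv,\mathcal V)/\lVert Hv\rVert$ |
| $J$ | The $n\times n$ Lanczos matrix |
| $\theta_1>\dots>\theta_n$ | Eigenvalues of $J$ (Ritz values), with unit eigenvectors $y_i$ |
| $\sqrt{w_i},\ s_i$ | First and last coordinates of $y_i$, both nonzero |
| $T_k$ | Chebyshev polynomial of the first kind |
| $c,\ C$ | Positive absolute constants |

*Table 1: Notation.*

For a line spanned by a unit vector $v$, $\rho$ is the usual relative residual $\|Hv-(v^THv)v\|/\|Hv\|$. The design answers three questions.

1. How can coupling be read from a Lanczos run?
2. What can be extracted when Ritz values are close together?
3. What can be extracted when they are not?

### 3.1 From Coupling to Residuals

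Lemma A.1 shows that $\gamma(H^{1/2}\mathcal V)=\rho(\mathcal V)$. We therefore run Lanczos from $H^{1/2}\omega$, where $\omega$ is Gaussian.

No square root has to be computed. Orthonormalize $\omega,H\omega,\dots,H^{n-1}\omega$ in the $H$-inner product to obtain $Q$. Then $\tilde Q=H^{1/2}Q$ is the Lanczos basis, and $J=\tilde Q^TH\tilde Q=(HQ)^T(HQ)$ is known after $n$ products.

If the last coordinate of $v\in\mathbb R^n$ is zero, then $H\tilde Qv=\tilde QJv$. It is thus enough to find a subspace $\mathcal S\subset\mathbb R^n$ such that
$$\mathcal S\perp e_n,\qquad \operatorname{dist}(Jv,\mathcal S)\le\epsilon\|Jv\|\quad\text{for all }v\in\mathcal S.\tag{2}$$
For such a subspace, $\gamma(HQ\mathcal S)=\rho(\tilde Q\mathcal S)\le\epsilon$.

### 3.2 Pairing Close Ritz Values

Call gap $i$ *short* if $\theta_i\le e^\epsilon\theta_{i+1}$. The vector
$$v_i=s_{i+1}y_i-s_iy_{i+1}\tag{3}$$
has last coordinate zero, and for a short gap it mixes two nearly equal Ritz values. Short gaps of the same parity use disjoint pairs of Ritz vectors, so their errors are orthogonal.

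### 3.3 Correcting Isolated Ritz Vectors

Fix a cutoff $M<n$ and put $b=\sum_{j>M}s_jy_j$. For $i\le M$, the vector
$$v_i=y_i-s_i\,b/\|b\|^2\tag{4}$$
also has last coordinate zero. The correction has norm $|s_i|/\|b\|$. It involves only smaller Ritz values, which keeps the error relative to $\theta_i$. We will show that if few of the first $M-1$ gaps are short, then many of these corrections are exponentially small.

### 3.4 Details of PAIRS

> **Algorithm 1: Pair-And-Isolate Ritz Selection**
>
> **Input:** $l<d$ and $\epsilon,\delta\in(0,1)$.
>
> 1. Set $n=\big\lceil640l+102\sqrt{(l+\log(2d/(\delta\epsilon)))/\epsilon}\,\big\rceil$. Let $M$ be the largest multiple of $4$ not exceeding $M_0=\min\{n/16,\ \epsilon n^2/256\}$. Set $\mathcal E=\{0\}$.
> 2. Draw a standard Gaussian $\omega\in\mathcal E^\perp$. Compute $H\omega,\dots,H^n\omega$, stopping if one of them lies in the span of $\omega$ and its predecessors.
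> 3. If that happens, add the Krylov space, which is invariant, to $\mathcal E$. If $\dim\mathcal E\ge l$, return the span of $l$ orthogonal eigenvectors in $\mathcal E$. Otherwise go to Step 2.
> 4. Form $Q$ and $J$, diagonalize $J$, and set $l'=l-\dim\mathcal E$.
> 5. If at least $2l$ of the gaps $1,\dots,M-1$ are short, choose $l'$ short gaps of the same parity. Let $\mathcal S$ be spanned by their vectors (3).
> 6. Otherwise choose the $l'$ indices $i\le M$ with the smallest $|s_i|$. Let $\mathcal S$ be spanned by their vectors (4).
> 7. **Return** $\mathcal E\oplus HQ\mathcal S$.

The *Euclidean variant* orthonormalizes in the usual inner product, takes $J=Q^THQ$, and returns $\mathcal E\oplus Q\mathcal S$. It controls $\rho$ in place of $\gamma$.

**Query Efficiency.** Table 2 compares the costs at constant failure probability.

| Method | Guarantee | Products |
|---|---|---|
| SPAN with a prescribed power (Proposition 4.1) | $\gamma\le\epsilon$ | $\Theta(l\log d/\epsilon)$ |
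| Block Krylov [7] | Near-optimal rank-$l$ approximation | $O(l\log d/\sqrt\epsilon)$ |
| Minimal residual [12], $l=1$ | Absolute residual | $O(1/\epsilon)$ |
| PAIRS (Theorem 4.3) | $\gamma\le\epsilon$, or $\rho\le\epsilon$ | $O(l+\sqrt{(l+\log d)/\epsilon})$ |
| Any algorithm (Theorem 4.4) | $\gamma\le\epsilon$, or $\rho\le\epsilon$ | $\Omega(l+\sqrt{(l+\log d)/\epsilon})$ |

*Table 2: Numbers of Hessian-vector products.*

## 4 Theoretical Results

We first analyze SPAN's own subspace, then PAIRS, and then arbitrary algorithms. The proofs are in the appendices.

**Assumption 1 (Oracle Model).** The matrix $H\in\mathbb R^{d\times d}$ is symmetric positive definite and is accessed only through products $v\mapsto Hv$. Algorithms may be adaptive and randomized. Arithmetic is exact, and only products are counted.

**Proposition 4.1.** *Let $\mathcal U=\operatorname{range}(H^p\Omega)$, where $p\ge1$, $l<d$ and $\Omega\in\mathbb R^{d\times l}$ is standard Gaussian.*

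*(a) For every $H$, with probability at least $1-\delta$,*
$$\gamma(\mathcal U)\le\frac{3\log(2d/\delta)}{2p}.$$

*(b) If $l\le d/2$, then for every $p$ there is an $H$ such that $\gamma(\mathcal U)\ge c\min\{1,\log d/p\}$ with probability at least $0.9$.*

The improvement over this rate rests on a deterministic property of Lanczos. Let $\mu$ be the spectral probability measure of $H$ at the starting vector.

**Lemma 4.2.** *Let $n$ and $M$ be as in Algorithm 1. Suppose that $\mu$ has more than $n$ atoms and that*
$$\mu((0,\sigma])\le D\,\mu(\{\sigma\})\quad\text{for every atom }\sigma.\tag{5}$$
*Then at least $2l$ of the gaps $1,\dots,M-1$ are short, or at least $l$ indices $j\le M$ satisfy*
$$|s_j|/\|b\|\le\sqrt{8D}\;e^{-\epsilon n^2/300}.$$

A Gaussian start gives $D=\operatorname{poly}(d/\delta)$. The dimension therefore enters only through the condition $\epsilon n^2\gtrsim\log d$, which explains the square root.

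**Theorem 4.3.** *Under Assumption 1, Algorithm 1 uses*
$$O\Big(l+\sqrt{(l+\log(d/\delta))/\epsilon}\Big)$$
*products and returns an $l$-dimensional subspace $\mathcal U$. With probability at least $1-\delta$, it satisfies $\gamma(\mathcal U)\le\epsilon$. The Euclidean variant has the same guarantee for $\rho(\mathcal U)$.*

**Theorem 4.4.** *Let $0<\epsilon\le1/10$ and $d\ge C(l/\epsilon)^2$. Suppose an algorithm makes at most $n_0$ products and, for every $H$, returns with probability at least $2/3$ an $l$-dimensional subspace with $\min\{\gamma,\rho\}\le\epsilon$. Then*
$$n_0\ge c\Big(l+\sqrt{(l+\log d)/\epsilon}\Big).$$

The same arguments determine the effect of a known condition number.

**Corollary 4.5.** *In the range of Theorem 4.4, restrict the inputs to condition number at most $\kappa$, where $\kappa\ge9$. The optimal number of products is then*
$$\Theta\Big(l+\min\Big\{\frac{\log\kappa}{\epsilon},\ \sqrt{\frac{l+\log d}{\epsilon}}\Big\}\Big).$$
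*For $\epsilon\le1/90$, the same formula with $\log\kappa$ replaced by $1$ gives the cost of finding a rank-$l$ orthogonal projector with $\|(I-P)AP\|\le\epsilon$, given a symmetric $A$ with $\|A\|\le1$.*

For a single vector, randomization thus improves on the $1/\epsilon$ bound of [12] exactly when $\log d\ll1/\epsilon$.

**Remark.** PAIRS need not return a dominant subspace, and no method with its cost can always do so [9, 10]. SPAN needs both dominance and small coupling, and uses one power iteration for both. Our results show that the two have different prices. At $l=1$, dominance costs $\Theta(\log d/\sqrt\epsilon)$, while decoupling costs $\Theta(\sqrt{\log d/\epsilon})$.

## 5 Conclusion and Future Work

We determined, up to absolute constants, how many Hessian-vector products make the off-diagonal block of a projected Hessian negligible. Single-vector Lanczos suffices, and both $l$ and $\log d$ appear under the square root in the accuracy term.

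The results concern exact arithmetic. We have not optimized the constants or run experiments. A finite-precision analysis remains open, as do the range $d<C(l/\epsilon)^2$ and the joint cost of dominance and decoupling at two different accuracies.

## A Some Important Lemmas

**Lemma A.1.** *The coupling is the least $\gamma$ satisfying (1), and $\gamma(H^{1/2}\mathcal V)=\rho(\mathcal V)$. Adding to $\mathcal U$ an $H$-invariant subspace $\mathcal E\perp\mathcal U$ increases neither $\gamma$ nor $\rho$.*

*Proof.* Let $x=u+v$ with $u\in\mathcal U$ and $v\perp\mathcal U$. Then $x^T(H-H_P)x=2u^THv$ and $x^TH_Px=\|u\|_H^2+\|v\|_H^2$. Optimizing the relative scale of $u$ and $v$ gives the first claim.

Next let $u=H^{1/2}w$ with $w\in\mathcal V$. Then $\|u\|_H=\|Hw\|$ and $u^THv=\langle Hw,H^{1/2}v\rangle$. Also, $v\perp H^{1/2}\mathcal V$ exactly when $H^{1/2}v\perp\mathcal V$. This gives the second claim.

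Finally, in either definition, adding a vector of $\mathcal E$ to $u$ does not increase the numerator and does not decrease the denominator. ∎

**Lemma A.2 (Localization).** *If $\min\{\gamma(\mathcal U),\rho(\mathcal U)\}\le\epsilon\le1/10$, then $\mathcal U$ has an orthonormal basis with the following property. Each basis vector has at least $4/5$ of its squared norm on eigenvalues of $H$ in some window $(\theta e^{-4\epsilon},\theta e^{4\epsilon})$.*

*Proof.* Use Ritz vectors, so that $\|u\|=1$, $\theta=u^THu$ and $r=Hu-\theta u\perp\mathcal U$. Let $\nu$ be the spectral measure of $H/\theta$ at $u$.

If $\rho\le\epsilon$, then $\|r\|^2\le\epsilon^2(\theta^2+\|r\|^2)$. Hence $\int(t-1)^2d\nu\le\epsilon^2/(1-\epsilon^2)$.

If $\gamma\le\epsilon$, then
$$r^TH_P^{-1}r=\sup_{v\perp\mathcal U}\frac{(u^THv)^2}{\|v\|_H^2}\le\epsilon^2\theta.$$
By (1), $\int(t-1)^2t^{-1}d\nu=r^TH^{-1}r/\theta\le\epsilon^2/(1-\epsilon)$.

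Both integrands are at least $9\epsilon^2$ where $|\log t|\ge4\epsilon$. That set therefore has $\nu$-measure below $1/5$. ∎

**Lemma A.3 (Chebyshev–Markov–Stieltjes; [19, §3.41]).** *Let $\mu$ be a finitely supported probability measure on $(0,\infty)$ with more than $n$ atoms. Its $n$-point Gauss rule has nodes $\theta_i$ and weights $w_i$. Every interval $[\theta_{i+1},\theta_i]$ contains an atom, and*
$$\sum_{j>i}w_j\le\mu((0,\theta_i))\le\mu((0,\theta_i])\le\sum_{j\ge i}w_j.$$

**Lemma A.4 (Gaussian Matrices; [20, 21]).** *Let $G$ be an $m\times n$ standard Gaussian matrix with $m\ge n$. With probability at least $1-2e^{-t^2/2}$, all its singular values are within $\sqrt n+t$ of $\sqrt m$. For $m=n\to\infty$, $\sqrt n\,\sigma_{\min}(G)$ converges in distribution to a law on $(0,\infty)$.*

The next lemma is a version of the reduction in [16]. We prove it because we need the explicit chain of spaces.

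**Lemma A.5 (Simulation).** *Let $\Lambda$ be symmetric, $O$ Haar orthogonal, and $H=O^T\Lambda O$. Let a deterministic algorithm query $v_1,\dots,v_n$. The experiment can be realized together with independent standard Gaussian vectors $g_1,\dots,g_n$ so that $Ov_k=\Phi(f_k)$, where*
$$\Phi(f)=\sum_{a=1}^nf^{(a)}(\Lambda)g_a\quad\text{for }f=(f^{(1)},\dots,f^{(n)})\in\mathbb R[x]^n,$$
*and*
$$\mathcal W_0=\mathbb R^n,\qquad f_k\in\mathcal W_{k-1},\qquad\mathcal W_k=\mathcal W_{k-1}+\mathbb R\,xf_k.\tag{6}$$
*In particular, $\mathcal W=\mathcal W_n$ has dimension at most $2n$ and degree at most $n$. Given the transcript and the restriction of $O$ to $\mathcal X=\operatorname{span}\{v_k,Hv_k:k\le n\}$, the restriction of $O$ to $\mathcal X^\perp$ is a uniformly random isometry onto $(O\mathcal X)^\perp$.*

*Proof.* A Haar matrix conditioned on the image or preimage of a given vector is Haar on the remaining directions. We may therefore sample $O$ only as it is needed.

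Before query $k$, $O$ is defined on $\mathcal X_{k-1}=\operatorname{span}\{v_j,Hv_j:j<k\}$. If $v_k$ has a nonzero component orthogonal to this space, send its direction to the normalized projection of a fresh Gaussian $g_k$ onto $(O\mathcal X_{k-1})^\perp$. To answer the query, give the new component of $\Lambda Ov_k$, if there is one, a uniformly random preimage direction.

It follows that
$$Ov_k\in\mathbb Rg_k+\operatorname{span}\{Ov_j,\Lambda Ov_j:j<k\}.$$
Since $g_k=\Phi(e_k)$ and $\Lambda\Phi(f)=\Phi(xf)$, induction gives (6). ∎

**Lemma A.6 (Density).** *Expand $f=\sum_ka_kT_k(x-2)$ with $a_k\in\mathbb R^n$, and put $\|f\|_0^2=\sum_k\|a_k\|^2$. Let $\mathcal W$ be as in (6), with a $\|\cdot\|_0$-orthonormal basis $(\psi_i)$. Then*
$$\sum_i\|\psi_i(x)\|^2\le\dim\mathcal W\qquad\text{for all }x\in[1,3].$$

*Proof.* Let $S$ be the coefficient shift $(a_0,a_1,\dots)\mapsto(a_1,a_2,\dots)$. The Chebyshev recurrence gives
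$$S\big(2(x-2)f\big)=f+S^2f+a_0.$$
Each $\mathcal W_k$ contains the constants and equals $\mathcal W_{k-1}+\mathbb R(x-2)f_k$. By induction, it is $S$-invariant. Since $S$ is nilpotent on $\mathcal W$, we have $\operatorname{tr}(S^r|_{\mathcal W})=0$ for all $r\ge1$.

For $x=2+\cos\varphi$, the vector $f(x)$ is the real part of $\sum_ka_ke^{\mathrm ik\varphi}$. Therefore
$$\|f(x)\|^2\le\|f\|_0^2+2\sum_{r\ge1}\langle S^rf,f\rangle_0\cos r\varphi.$$
Summing over $f=\psi_i$ turns each inner product into a vanishing trace. ∎

## B Proofs in Section 4

### B.1 Proof of Proposition 4.1

**(a)** As in the power scheme of [3], we prove a crude bound for a high power of $H$ and then take a root. Put $G=H^{2p}$ and $Z=(\Omega^TG\Omega)^{-1}\Omega^TG$, so that $H^{-p}PH^p=\Omega Z$.

Write $\Omega=[\omega,\Omega']$ and
$$\Sigma=G-G\Omega'(\Omega'^TG\Omega')^{-1}\Omega'^TG\succeq0.$$
The first row $z$ of $Z$ is the unique vector in $\operatorname{range}(G\Omega)$ with $\Omega^Tz=e_1$. Hence $z=\Sigma\omega/(\omega^T\Sigma\omega)$. If $a$ is a top unit eigenvector of $\Sigma$, then
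$$\|z\|^2\le\frac{\|\Sigma\|}{\omega^T\Sigma\omega}\le\frac1{(a^T\omega)^2}.$$
The vector $a$ depends only on $\Omega'$, so $a^T\omega$ is standard normal.

By a union bound, all rows of $Z$ have norm at most $2l/\delta$, except with probability $\delta/2$. By Markov's inequality, $\|\Omega\|_F^2\le2dl/\delta$, except with probability $\delta/2$. Outside these events, the reflection $R=2P-I$ satisfies
$$\|H^{-p}RH^p\|\le2\|\Omega\|\|Z\|+1\le K,\qquad K=(2d/\delta)^3.$$

This says $(RHR)^{2p}\preceq K^2H^{2p}$. The map $t\mapsto t^{1/(2p)}$ is operator monotone, so $RHR\preceq K^{1/p}H$. Evaluate both sides at $u-v$, where $u$ and $v$ are $H$-unit vectors attaining $u^THv=\gamma$. We obtain $1+\gamma\le K^{1/p}(1-\gamma)$, and so $\gamma\le\log K/(2p)$.

**(b)** Take $H=\xi I_l\oplus I_{d-l}$ with $\xi^p=\sqrt{dl}$. Split $\Omega$ into its first $l$ rows $\Omega_1$ and the remaining rows $\Omega_2$. Then $\mathcal U$ is the graph of $X=\Omega_2\Omega_1^{-1}/\sqrt{dl}$.

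If $h$ is a top left singular vector of $\Omega_1^{-1}$, then
$$\|\Omega_2h\|\,\|\Omega_1^{-1}\|\le\sqrt{dl}\,\|X\|\le\|\Omega_2\|\,\|\Omega_1^{-1}\|,$$
and $\Omega_2h$ is standard Gaussian in $\mathbb R^{d-l}$. By Lemma A.4, $\zeta=\|X\|$ lies in $[1/C,C]$ with probability at least $0.9$.

Choose unit vectors with $Xa=\zeta a'$ and $X^Ta'=\zeta a$. Then $(a,\zeta a')\in\mathcal U$ and $(-\zeta a,a')\perp\mathcal U$. These two vectors give
$$\gamma\ge\frac{\zeta}{1+\zeta^2}\Big(1-\frac1\xi\Big)\ge c\min\{1,\log d/p\}.\qquad∎$$

### B.2 Proof of Lemma 4.2

The choice of $n$ gives $M_0\ge40l$. Consequently,
$$M\ge40l,\qquad M\ge0.9M_0,\qquad n\ge16\max\{M,\sqrt{M/\epsilon}\}.$$
Assume that fewer than $2l$ of the gaps $1,\dots,M-1$ are short.

**Step 1: Most indices are well separated.** Call $j\le M$ *irregular* if, for some $i\le M$, more than half of the $|i-j|$ gaps between $\theta_i$ and $\theta_j$ are short.

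Consider the irregular indices with a witness $i>j$. Take the smallest one and its interval $[j,i)$, then the smallest one not yet covered, and so on. These intervals are disjoint, and more than half of the gaps in each are short. Their total length is therefore less than $4l$. The case $i<j$ is symmetric.

So fewer than $8l$ indices are irregular. Every regular $j$ satisfies
$$\Delta_i:=|\log(\theta_i/\theta_j)|\ge\epsilon|i-j|/2\qquad(i\le M).\tag{7}$$

**Step 2: Many indices carry weight.** Put $w_{\rm low}=\sum_{k>M}w_k$. For $i<M$, choose an atom $\sigma\in[\theta_{i+1},\theta_i]$. Lemma A.3 and (5) give
$$w_i+w_{i+1}\ge\mu(\{\sigma\})\ge\mu((0,\theta_M))/D\ge w_{\rm low}/D.$$
The first $M/2$ indices form at least $10l$ disjoint consecutive pairs. Hence at least $l$ regular indices $j\le M/2$ satisfy $w_j\ge w_{\rm low}/(2D)$. Fix one of them.

**Step 3: A polynomial that isolates $\theta_j$.** Rescale so that $\theta_M=1$. Put $L=\log\theta_j$, and define $\beta>0$ by $\cosh\beta=2\theta_j-1$. Then
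$$L=2\log\cosh(\beta/2)\le\min\{\beta,\beta^2/4\}.$$
Also $L\ge\epsilon M/4$ by (7). Thus
$$\beta\ge\max\{\epsilon M/4,\ \sqrt{\epsilon M}\},\qquad\text{and in particular}\quad M\le\beta\sqrt{M/\epsilon}.\tag{8}$$

Let $k=\lceil2/\beta\rceil$ and $\tau(x)=T_k(2x-1)$. Then $|\tau|\le1$ on $[0,1]$, and $\tau(\theta_j)\ge\cosh2>3$. For $i\le M$ with $i\ne j$, define
$$\phi_i(x)=\frac{\tau(x)-\tau(\theta_i)}{\tau(\theta_j)-\tau(\theta_i)}.$$
The function $\tau$ is convex and increasing on $[1,\infty)$, with $\tau(1)=1$. Comparing secant slopes gives
$$|\tau(\theta_j)-\tau(\theta_i)|\ge(\tau(\theta_j)-1)\frac{|\theta_j-\theta_i|}{\theta_j-1}.$$
For $x\in[0,1]$, it follows that
$$|\phi_i(x)|\le1+\frac{2(\theta_j-1)}{|\theta_j-\theta_i|}\le1+\frac{2(1-e^{-L})}{1-e^{-\Delta_i}}\le3\max\{1,L/\Delta_i\}.$$

Using $\log t\le\sqrt t$, the bound $L\le\beta^2/4$ and (7), we get
$$\log|\phi_i(x)|\le1.1+\frac{\beta}{\sqrt{2\epsilon|i-j|}}.$$
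Since $\sum_{i\ne j}|i-j|^{-1/2}\le2\sqrt{2M}$, inequality (8) yields
$$\sum_{i\ne j}\log|\phi_i(x)|\le1.1M+2\beta\sqrt{M/\epsilon}\le3.1\,\beta\sqrt{M/\epsilon}\le\beta n/4.$$

Now put $h=\lceil n/2\rceil$ and
$$f(x)=\frac{T_h(2x-1)}{\cosh(h\beta)}\prod_{i\le M,\ i\ne j}\phi_i(x).$$
This polynomial equals $1$ at $\theta_j$ and vanishes at every other $\theta_i$ with $i\le M$. It satisfies $|f|\le2e^{-\beta n/4}$ on $[0,1]$. Its degree is at most
$$h+kM\le n/2+1+M+2\sqrt{M/\epsilon}\le n-2.$$

We also have $\beta n/4\ge\epsilon n^2/300$. If $M_0=n/16$, this follows from $\beta\ge\epsilon M/4$. If $M_0=\epsilon n^2/256$, it follows from $\beta\ge\sqrt{\epsilon M}$.

**Step 4: The last coordinate.** Write
$$\frac{f(J)e_1}{\sqrt{w_j}}=y_j+z,\qquad z=\sum_{i>M}f(\theta_i)\sqrt{w_i/w_j}\;y_i.$$
Steps 2 and 3 give $\|z\|\le\sqrt{8D}\,e^{-\epsilon n^2/300}$. Because $J$ is tridiagonal and $\deg f\le n-2$, the last coordinate of $f(J)e_1$ is zero. Therefore $|s_j|=|z^Tb|\le\|z\|\|b\|$. ∎

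### B.3 Proof of Theorem 4.3

**Cost.** A run that ends in Step 3 costs as many products as the dimension it adds to $\mathcal E$. Different runs explore orthogonal spaces. The total is therefore at most $\min\{d,n+l\}$. If $\epsilon\ge d^{-2}$, then $n+l$ has the stated order. Otherwise $d\le\epsilon^{-1/2}$.

**The random start.** There are at most $l$ runs. In each run, write $\omega$ in an eigenbasis of $H|_{\mathcal E^\perp}$. Except with probability $\delta/l$,
$$\|\omega\|^2\le2dl/\delta\qquad\text{and}\qquad\min_i|\omega_i|\ge\delta/(2dl).$$
The spectral measure at $\omega$ then satisfies (5) with $D=8(dl/\delta)^3$. So does the measure at $H^{1/2}\omega$, because multiplying a measure by an increasing function preserves (5).

An output from Step 3 is exactly invariant. For an output from Step 7, Section 3.1 and Lemma A.1 reduce the claim to (2). The chosen vectors $v_i$ are linearly independent and orthogonal to $e_n$. Let $v=\sum_ia_iv_i$.

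**The case of Step 5.** We have
$$Jv-\sum_ia_i\theta_{i+1}v_i=\sum_ia_i(\theta_i-\theta_{i+1})s_{i+1}y_i.$$
The pairs are disjoint, and $\theta_i-\theta_{i+1}\le\epsilon\theta_i$. So the right side has norm at most $\epsilon\|Jv\|$.

**The case of Step 6.** Write $v_i=y_i+z_i$. Since $\epsilon n^2/300\ge4\log(2d/(\delta\epsilon))$, Lemma 4.2 gives $\|z_i\|\le\epsilon/\sqrt l$ for every chosen index.

Each $z_i$ involves only Ritz values in $(0,\theta_i)$, so $\|(J-\theta_i)z_i\|\le\theta_i\|z_i\|$. Hence
$$\Big\|Jv-\sum_ia_i\theta_iv_i\Big\|\le\frac\epsilon{\sqrt l}\sum_i|a_i|\theta_i\le\epsilon\Big(\sum_ia_i^2\theta_i^2\Big)^{1/2}\le\epsilon\|Jv\|.$$
Thus (2) holds in both cases and for both variants. ∎

### B.4 Proof of Theorem 4.4

All hard instances have the form $H=O^T\Lambda O$ with $O$ Haar. By conditioning on the algorithm's random seed, it suffices to show that deterministic algorithms fail with probability at least $0.9$.

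**Step 1: $n_0\ge l/2$.** Suppose $2n_0<l$. Let $\Lambda$ have eigenvalues $1$ and $9$, with multiplicities differing by at most one. Then $H=5I+4R$ for a reflection $R$.

The span $\mathcal X$ of all queries and answers is $R$-invariant and has dimension less than $l$. So the output $\mathcal U$ contains a unit vector $u\perp\mathcal X$, determined by the transcript. By Lemma A.5, $R|_{\mathcal X^\perp}$ is conditionally a Haar rotation of a fixed reflection. Its dimension is $d'>d-l$, and its trace has absolute value at most $l$.

Write $Ru=au+w$ with $w\perp u$. Then $\mathbb Ea^2\le(l^2+2d')/d'^2$. The vector $w$ is rotationally invariant in a space of dimension $d'-1$, so $\mathbb E\|Pw\|^2\le l/(d'-1)$. Thus $\mathbb E\|PRu\|^2=O(l/d)$.

For large $C$, we have $\|PRu\|\le0.1$ with probability at least $0.9$. On this event, $v=(I-P)Ru$ satisfies $u^THv=4\|v\|^2$ and $\operatorname{dist}(Hu,\mathcal U)=4\|v\|$. Both $\gamma$ and $\rho$ are then at least $4\|v\|/9>\epsilon$.

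**Step 2: A family of instances.** Append a basis of the output to the list of queries. Put $n=n_0+l$ and $N=2n+1$. For nodes $0<x_0<\dots<x_N$, define probability weights
$$\mu_j\propto\prod_{i\ne j}|x_j-x_i|^{-1}.$$
Suppose that
$$d\mu_j\ge2501\,n\quad\text{for all }j.\tag{9}$$
Give $\Lambda$ the eigenvalue $x_j$ with multiplicity $m_j$, where $|m_j-d\mu_j|<1$ and $\sum_jm_j=d$. Let $E_j$ be the corresponding spectral projector.

By Lemma A.5, $O\mathcal U\subset\Phi(\mathcal W)$. Moreover, $E_j\Phi(f)=G_jf(x_j)$ for an $m_j\times n$ standard Gaussian matrix $G_j$. Apply Lemma A.4 with $t=4\sqrt n$. With probability at least $0.99$, simultaneously for all $f$ and $j$,
$$0.8\,d\mu_j\|f(x_j)\|^2\le\|E_j\Phi(f)\|^2\le1.25\,d\mu_j\|f(x_j)\|^2.\tag{10}$$
We work on this event.

For $f\in\mathcal W$, the polynomial $\|f(x)\|^2$ has degree less than $N$. Its $N$-th divided difference vanishes, that is,
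$$\sum_j(-1)^j\mu_j\|f(x_j)\|^2=0.$$
The even and odd nodes thus carry equal weight. By (10), a single node carries at most $1.25/(1.25+0.8)<4/5$ of $\|\Phi(f)\|^2$.

Call a gap *narrow* if $\log(x_{j+1}/x_j)<8\epsilon$, and call its endpoints *crowded*. If the algorithm succeeds, each window in Lemma A.2 must contain at least two nodes. All nodes in such a window are crowded. Summing over the basis in that lemma, success implies
$$\frac45\,l\le\sum_{j\text{ crowded}}\operatorname{tr}\big(E_jP_{\Phi(\mathcal W)}\big),\tag{11}$$
where $P_{\Phi(\mathcal W)}$ is the orthogonal projector onto $\Phi(\mathcal W)$.

**Step 3: Chebyshev nodes give the dependence on $l$.** Take $x_j=2-\cos(\pi j/N)$. Then $\mu_j=1/N$ at interior nodes, and $\mu_0=\mu_N=1/(2N)$. So (9) holds if $d\ge2501N^2$.

The product formula for a difference of cosines gives
$$|x_i-x_j|\ge\frac{2|i-j|\min\{i+j,\,2N-i-j\}}{N^2}\ge\frac{2(i-j)^2}{N^2}.\tag{12}$$
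Put $\alpha=12\epsilon N^2$. Since all nodes are at most $3$, a narrow gap $(j,j+1)$ must satisfy $\min\{2j+1,\,2N-2j-1\}<\alpha$. There are therefore at most $2\alpha$ narrow gaps and at most $4\alpha$ crowded nodes.

For $f\in\mathcal W$, discrete orthogonality of the Chebyshev polynomials gives $\sum_j\mu_j\|f(x_j)\|^2\ge\|f\|_0^2/2$. By (10),
$$\|\Phi(f)\|^2\ge0.4\,d\,\|f\|_0^2,\qquad\|E_j\Phi(f)\|^2\le\frac{1.25\,d}{N}\|f(x_j)\|^2.$$
The trace of a positive semidefinite form can only increase when the form is enlarged or the inner product is reduced. Lemma A.6 therefore gives
$$\operatorname{tr}\big(E_jP_{\Phi(\mathcal W)}\big)\le\frac{1.25}{0.4N}\dim\mathcal W\le3.125.$$
Substituting into (11), a successful algorithm must satisfy
$$d<2501N^2\qquad\text{or}\qquad l\le188\,\epsilon N^2.\tag{13}$$

**Step 4: Stretched nodes give the dependence on $d$.** Start from the nodes of Step 3 and set $\tilde x_j=x_je^{t_j}$. Here $t_0=0$, and $t_{j+1}-t_j$ equals $8\epsilon$ on narrow gaps and $0$ on the others. The new nodes have no narrow gap. By (11), the algorithm fails whenever (9) holds for them.

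For $i>j$,
$$\tilde x_i-\tilde x_j=e^{t_i}\big[(x_i-x_j)+x_j(1-e^{t_j-t_i})\big].$$
We have $t_i\le8\epsilon N$ and $t_i-t_j\le16\epsilon\alpha$. With (12), this gives
$$1\le\frac{\tilde x_i-\tilde x_j}{x_i-x_j}\le e^{8\epsilon N}\Big(1+\frac{2\alpha^2}{(i-j)^2}\Big).$$
Comparison with an integral shows that $\sum_{k\ge1}\log(1+a^2/k^2)\le\pi a$. Each product $\prod_{i\ne j}|x_j-x_i|$ therefore grows by a factor between $1$ and
$$\exp\big(8\epsilon N^2+2\sqrt2\,\pi\alpha\big)\le e^{115\epsilon N^2}.$$
The new weights are thus at least $e^{-115\epsilon N^2}/(2N)$. A successful algorithm must satisfy
$$d<2501N^2e^{115\epsilon N^2}.\tag{14}$$

**Step 5: Combining the bounds.** We claim that $\epsilon N^2\ge c(l+\log d)$. We may assume $\epsilon N^2\le l+\log d$, since otherwise there is nothing to prove. Then $d\ge C(l/\epsilon)^2$ gives
$$N^2\le(l/\epsilon)(1+\log d)\le\sqrt d\,(1+\log d).$$
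For large $C$, it follows that $2501N^2\le d^{3/4}$.

Now (13) gives $l\le188\,\epsilon N^2$, and (14) gives $\log d\le460\,\epsilon N^2$. This proves the claim. Step 1 gives $n_0\ge l/2$, and hence $N=2n_0+2l+1\le7n_0$. The theorem follows. ∎

### B.5 Proof of Corollary 4.5

For the upper bound, one option is Theorem 4.3. The other is to run Algorithm 1 with $M=n=2l+\lceil\log\kappa/\epsilon\rceil+1$. All Ritz values lie within a factor $\kappa$ of one another, so at most $\log\kappa/\epsilon$ gaps fail to be short. A run that reaches Step 5 therefore always finds $2l$ short gaps.

For the lower bound, the instances in Steps 1 and 3 of Section B.4 have condition numbers $9$ and $3$. The instance in Step 4 has condition number at most $3e^{8\epsilon N}$. If this is at most $\kappa$, the whole proof applies. Otherwise,
$$7n_0\ge N>\frac{\log(\kappa/3)}{8\epsilon}\ge\frac{\log\kappa}{16\epsilon},$$
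and $n_0\ge l/2$ still holds.

For the absolute residual, apply the Euclidean variant to $H=2I+A$, which has condition number at most $3$ and satisfies $\|(I-P)AP\|\le3\rho$. Conversely, the hard instances for $\kappa=9$ have spectrum in $[1,9]$. For $A=H/9$, the bound $\|(I-P)AP\|\le\epsilon$ implies $\rho\le9\epsilon\le1/10$, so the lower bound transfers. ∎
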